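# On Correlated Link Failures with Log-Affine Scenario Probabilities: Characterization, Stability and Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexification of Flach and Poggi de Aragão applies when the logarithm of each scenario probability is affine in the binary investments. Its authors remark that it does not require independent link failures. We ask how much correlation it allows when links have two states and reinforcement is *local*, meaning that investing in a link leaves the joint law of the other links unchanged. We obtain (i) a complete characterization, which forces independence as soon as a single scenario responds to every investment. Assuming also that each reinforcement raises the conditional survival probability of its link by a fixed margin, and that these probabilities stay away from 0 and 1, we prove that (ii) a linearization with logarithmic error $\varepsilon$ on all scenarios puts the law within total variation $O(\varepsilon)$ of independence, on average over investment plans and for any number $n$ of links, and (iii) if $\varepsilon\le c/\ln^2 n$, all scenario probabilities under all plans are within a factor $e^{O(\varepsilon\ln n)}$ of those of one independent law. The orders in (ii) and (iii) are optimal.

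**Keywords.** Stochastic programming; Endogenous uncertainty; Convexification; Correlated failures; Subcube partitions.

# 1 INTRODUCTION

## 1.1 Decision-dependent probabilities

A planner chooses which of the $n$ links of a network to reinforce before a disaster. Let $x\in\{0,1\}^n$ be the plan and $s\in\{0,1\}^n$ the scenario, with $s_e=1$ if link $e$ survives. Given investment costs $r_e$ and second-stage costs $g_s\ge0$, the problem is

$$\min\Big\{\sum_e r_ex_e+\sum_s g_s\,p(s|x)\;:\;Ax\le b,\ x\in\{0,1\}^n\Big\}.\tag{1.1}$$

Flach and Poggi de Aragão (2010) [3] observed that, when links fail independently,

$$\ln p(s|x)\ \text{ is an affine function of }x\text{ for every }s.\tag{1.2}$$

The objective is then a convex sum of exponentials, which they approximate by tangent cuts while controlling the relative error.

## 1.2 Motivation and related bibliography

Links exposed to the same earthquake do not fail independently. Section 2.3 of [3] states that its methods do not need independence, and its last chapter lists correlation as future work. This raises the question of which correlated laws satisfy (1.2), exactly or within a tolerance.

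Independence is assumed in the network model of Peeta et al. (2010) [9] and in the decision diagram formulation of Haus, Michini and Laumanns (2017) [4]. Products with one factor per decision also underlie the probability chains of O'Hanley, Scaparra and García (2013) [7] and the distribution shaping of Laumanns, Prestwich and Kawas (2014) [5].

Other approaches reach more general laws by changing the model. Li, Ouyang and Peng (2013) [6] add auxiliary components that fail independently. Bazotte, Carvalho and Vidal (2025) [1] transform the random variables, and Pantuso and Hewitt (2025) [8] generate cuts specific to each distribution. We know of no earlier result showing that independence is *necessary* for (1.2), in either the exact or the approximate sense.

## 1.3 Objective and contributions

We consider local laws, in which reinforcing one link does not affect the joint behavior of the others. They include every model in which links fail independently given the hazard, however the hazard is distributed in space. The contributions are:

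1) **Characterization.** A local law satisfies (1.2) if and only if it is a fixed mixture of independent laws supported on disjoint subcubes (Proposition 1). If the probability of even one scenario depends on all the investments, the links are independent. Proposition 2 gives a sharp quantitative form.

2) **Stability independent of network size.** Suppose reinforcement is uniformly effective, as defined in Section 2.1. If (1.2) holds with error $\varepsilon$, the total variation distance from independence, averaged over all plans, is $O(\varepsilon)$ with a constant free of $n$ (Proposition 5).

3) **Sharp worst-case stability.** Under the same hypothesis and for $\varepsilon\le c/\ln^2n$, one independent law reproduces all probabilities within a factor $e^{O(\varepsilon\ln n)}$. The logarithm is necessary (Propositions 7 and 8).

## 1.4 Outline

Chapter 2 gives the definitions and Chapter 3 treats exact linearization. Chapters 4 and 5 prove the two stability results, and Chapter 6 concludes. Annex A shows what happens when the hypotheses are dropped.

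# 2 CORRELATED LINK FAILURES

## 2.1 Mathematical formulation

A *law* assigns to each plan $x$ a distribution $p(\cdot|x)$ of the state vector $\xi\in\{0,1\}^n$. Let $s^e$ be $s$ with coordinate $e$ flipped, and let the subscript $-e$ denote all links other than $e$. For $q\in[0,1]$, write $q[1]=q$ and $q[0]=1-q$. The law is:

- *independent* if $p(s|x)=\prod_e q_e^{x_e}[s_e]$ for some survival probabilities $q_e^0,q_e^1$;
- *log-affine* if, for each $s$, either $p(s|\cdot)\equiv0$ or $\ln p(s|\cdot)$ is affine;
- *local* if, for all $e$ and $s$,

$$p(s|x)+p(s^e|x)\ \text{ does not depend on }x_e.\tag{2.1}$$

Condition (2.1) is known in physics as no-signalling; see Popescu and Rohrlich (1994) [11].

For $\gamma>0$, define the convex set

$$\Theta=\{(\theta^0,\theta^1):\ \gamma\le\theta^0,\quad \theta^0+\gamma\le\theta^1\le1-\gamma\}.\tag{2.2}$$

Given the states and investments of all other links, let $\theta^j$ be the conditional survival probability of link $e$ when $x_e=j$. A positive law is *$\gamma$-effective* if $(\theta^0,\theta^1)\in\Theta$ for every link and every such conditioning.

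A *common-shock law* is a mixture of independent laws with weights that do not depend on $x$. It is local. It is $\gamma$-effective if all its components are, because each pair $(\theta^0,\theta^1)$ is an average of the components' pairs.

For a positive law we compare two errors:

$$\varepsilon(p)=\max_s\ \min_{\ell\text{ affine}}\ \max_x\,|\ln p(s|x)-\ell(x)|,\tag{2.3}$$

$$\delta(p)=\inf_{\bar p\text{ independent}}\ \max_{s,x}\,|\ln p(s|x)-\ln\bar p(s|x)|.\tag{2.4}$$

The first is the error of the best linearization, which may choose $n+1$ coefficients for each of the $2^n$ scenarios. The second is the error of the best independent model, which has $2n$ parameters in all. Clearly $\varepsilon(p)\le\delta(p)$.

Throughout, $c,C,C_1,\dots$ are positive constants that depend only on $\gamma$.

## 2.2 Conditional and marginal laws

Write $y_e=(s_e,x_e)$. By (2.1), the distribution of $\xi_B$ depends only on $x_B$, for any set $B$ of links. This has two consequences for a local $\gamma$-effective law $p$.

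**(F1)** Fix $y_B$. The conditional law of the remaining links is a restriction of $p$ divided by a constant. It is local and $\gamma$-effective, and its error (2.3) is at most $\varepsilon(p)$.

**(F2)** Let $X$ be a uniformly random plan, draw $\xi$ from $p(\cdot|X)$, and put $Y_e=(\xi_e,X_e)$. Given any function of $Y_{-e}$, the distribution of $Y_e$ is

$$P_\theta(b,j)=\tfrac12\,\theta^j[b]\quad\text{for some }\theta\in\Theta.$$

This holds given $Y_{-e}$ itself, and it is preserved by averaging. In particular, marginals of $p$ are local and $\gamma$-effective.

# 3 EXACT LINEARIZATION

This chapter assumes neither positivity nor $\gamma$-effectiveness.

## 3.1 Characterization

A *subcube* is a set of scenarios obtained by fixing the states of some links and leaving the others free.

**Proposition 1.** *A law is local and log-affine if and only if there are disjoint subcubes $Q_1,\dots,Q_K$, positive weights $\pi_k$ of sum one, and numbers $q_{ke}^0\ne q_{ke}^1$ in $(0,1)$ such that*

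$$p(s|x)=\pi_k\prod_{e\text{ free in }Q_k}q_{ke}^{x_e}[s_e]\qquad\text{for }s\in Q_k,\tag{3.1}$$

*and $p(s|x)=0$ outside the subcubes. In particular, such a law is independent if the probability of some scenario depends on every $x_e$.*

**Proof.** A law of the form (3.1) is a common-shock law, so it is local. Each scenario receives at most one product, so the law is log-affine.

Conversely, for $s$ in the support write

$$p(s|x)=p_s\prod_e(1+u_e(s)x_e),\qquad p_s>0,\quad u_e(s)>-1,$$

and let $F(s)=\{e:u_e(s)\ne0\}$. Take $e\in F(s)$. By (2.1), $p(s^e|\cdot)$ also depends on $x_e$, so $s^e$ is in the support. Comparing the coefficients of $x_e$ gives

$$p_su_e(s)\prod_{f\ne e}(1+u_f(s)x_f)=-p_{s^e}u_e(s^e)\prod_{f\ne e}(1+u_f(s^e)x_f).$$

Evaluating at $x=0$ and at the unit vectors, we obtain

$$p_su_e(s)=-p_{s^e}u_e(s^e),\qquad u_f(s^e)=u_f(s)\quad(f\ne e).\tag{3.2}$$

Hence $F(s^e)=F(s)$. The subcube through $s$ with free set $F(s)$ therefore lies in the support, and $F$ is constant on it. These subcubes partition the support.

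Within one subcube, (3.2) shows that $u_e(s)$ depends only on $s_e$ for each free $e$. Call its values $u_e[0]$ and $u_e[1]$. Changing $s_e$ from 0 to 1 multiplies $p_s$ by $-u_e[0]/u_e[1]$, whatever the other free states are. Thus $p_s=\pi\prod_{e\text{ free}}q_e^0[s_e]$ for some $\pi>0$ and $q_e^0\in(0,1)$, with

$$q_e^0[0]\,u_e[0]+q_e^0[1]\,u_e[1]=0.$$

It follows that $q_e^1[b]=q_e^0[b](1+u_e[b])$ is a positive probability distribution, different from $q_e^0[\cdot]$. This gives (3.1). If $F(s)$ contains every link, its subcube is the whole cube and $K=1$. ■

For instance, suppose that each reinforcement increases the probability that the entire network survives. Then a local law satisfies (1.2) only if it is independent.

**Example.** On three links, take the disjoint subcubes $01{*}$, ${*}01$ and $1{*}0$ with equal weights. Let the free link survive with probability $0.5$, or $0.7$ if reinforced. This law is local and log-affine, and every investment raises the survival probability of its own link. It is not independent, because each link can survive but all three never do. Effects on the marginals alone therefore do not force independence.

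## 3.2 How often investments must be idle

Say that investment $e$ is *idle* in scenario $s$ if $p(s|x)$ does not depend on $x_e$. Let $z_e$ be the probability of such a scenario. By Proposition 1, it is the total weight of the subcubes that fix $e$, under any plan.

The next proof uses the two-sample argument that Benjamini, Schramm and Wilson (2005) [2] apply to decision trees.

**Proposition 2.** *For each local log-affine law there is an independent law $\bar p$ such that, for every $x$,*

$$\|p(\cdot|x)-\bar p(\cdot|x)\|_{TV}\le\tfrac12\sum_ez_e^2.\tag{3.3}$$

*Thus the distance tends to zero if $\max_ez_e=o(n^{-1/2})$. For infinitely many $n$ there are local log-affine laws with $\max_ez_e\le\sqrt{2/n}$ whose distance from every independent law is at least $1/2-o(1)$ under every plan.*

**Proof.** Draw two subcubes independently according to $\pi$. If they differ, some link is fixed to 0 in one and to 1 in the other. For a given link $e$, this has probability at most $z_e^2/2$. Hence

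$$1-\max_k\pi_k\le1-\sum_k\pi_k^2\le\tfrac12\sum_ez_e^2.$$

Taking the heaviest component as $\bar p$ proves (3.3).

For the second claim, let $K$ be even and take one link for each pair $i<j$ in $\{1,\dots,K\}$. Fix that link to 0 in $Q_i$ and to 1 in $Q_j$, and leave it free elsewhere. The subcubes are disjoint, and equal weights give $z_e=2/K\le\sqrt{2/n}$.

Use survival probabilities $(1/8,1/4)$ in half of the subcubes and $(3/4,7/8)$ in the others. Each subcube fixes only $K-1=o(n)$ links. So the surviving fraction of links is below $1/3$ with probability $1/2-o(1)$, and above $2/3$ with probability $1/2-o(1)$. Under any independent law this fraction has variance at most $1/(4n)$, so one of the two events has probability $o(1)$. ■

# 4 APPROXIMATE LINEARIZATION: AVERAGE ERROR

The proof of Proposition 1 flips one link at a time, so an approximate version of it would accumulate errors that grow with $n$. We avoid this by working with information quantities.

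We use the random variables of (F2), and write $D$ for relative entropy and $I$ for mutual information. In this chapter, $\bar p$ is the independent law with the same marginals as $p$. The *total correlation* is

$$\mathcal T(p)=2^{-n}\sum_xD\big(p(\cdot|x)\,\|\,\bar p(\cdot|x)\big).$$

For any ordering of the links, the chain rule gives

$$\mathcal T(p)=\sum_fI(Y_f;Y_{<f})=\sum_{e<f}I(Y_e;Y_f\mid Y_{<e}).\tag{4.1}$$

## 4.1 Two links

**Proposition 3.** *For a local $\gamma$-effective law on two links, let $d(s)=p(s|00)p(s|11)-p(s|10)p(s|01)$. Then*

$$\max_{s,x}|p-\bar p|\le C\max_s|d(s)|,\qquad I(Y_1;Y_2)\le C\,\mathbb E\big[\mathrm{Cov}(X_1,X_2\mid\xi)^2\big].$$

**Proof.** Let $a_i(s_1)$ and $b_j(s_2)$ be the marginals under the plan $(i,j)$, and put $\sigma=(-1)^{s_1+s_2}$. Then $p(s|ij)=a_ib_j+\sigma c_{ij}$, where $c_{ij}$ is the covariance of the two states.

We have $(a_1-a_0)(b_1-b_0)=\alpha\sigma$ for a number $\alpha\ge\gamma^2$. Put $k=(c_{00}c_{11}-c_{10}c_{01})/\alpha$. Expanding $d$ gives

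$$\sigma d=(c_{00}+k)a_1b_1+(c_{11}+k)a_0b_0-(c_{10}+k)a_0b_1-(c_{01}+k)a_1b_0.$$

The $2\times2$ matrices $(a_i(s_1))$ and $(b_j(s_2))$ have determinants of modulus at least $\gamma$. Inverting them gives $|c_{ij}+k|\le C\max|d|$. Differences between the $c_{ij}$ obey a bound of the same form, and so does $k$, since

$$\alpha k=c_{00}(c_{11}-c_{10})+c_{10}(c_{00}-c_{01}).$$

Thus $|c_{ij}|\le C\max|d|$, which is the first claim.

All values of $p$ and $\bar p$ are at least $\gamma^2$. Bounding relative entropy by the $\chi^2$ divergence gives $I(Y_1;Y_2)\le C\max d^2$. The second claim follows because $\mathrm{Cov}(X_1,X_2\mid\xi=s)=d(s)/(\sum_xp(s|x))^2$ and $\Pr(\xi=s)\ge\gamma^2$. ■

## 4.2 Information carried by the link states

Observing the state of a link without its investment loses a fixed fraction of the information. We turn this into a comparison with random erasures, a device due to Samorodnitsky (2016) [12] and Polyanskiy and Wu (2017) [10].

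**Proposition 4.** *There is $\kappa=\kappa(\gamma)>0$ such that every local $\gamma$-effective law satisfies*

$$\sum_eI(Y_e;\,Y_{<e},\xi_{>e})\le\mathcal T(p)/\kappa.\tag{4.2}$$

**Proof.** The odds of $X_e=1$ given $\xi_e=b$ under $P_\theta$ are $\rho_b=\theta^1[b]/\theta^0[b]$. They lie in $[\gamma,1/\gamma]$, satisfy $\rho_1-\rho_0\ge\gamma$, and determine

$$\theta^0=\frac{1-\rho_0}{\rho_1-\rho_0},\qquad\theta^1=\rho_1\theta^0.$$

So $\theta$ is a $C$-Lipschitz function of the two conditional probabilities $\Pr(X_e=1\mid\xi_e=b)$.

Let $P^\xi_\theta$ be the state marginal of $P_\theta$. For $\theta,\theta'\in\Theta$, the chain rule and Pinsker's inequality give

$$D(P_\theta\|P_{\theta'})-D(P^\xi_\theta\|P^\xi_{\theta'})\ge c\,|\theta-\theta'|^2.$$

Pinsker's inequality and the $\chi^2$ bound also give

$$|\theta-\theta'|^2\le D(P_\theta\|P_{\theta'})\le C|\theta-\theta'|^2.\tag{4.3}$$

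Hence $D(P^\xi_\theta\|P^\xi_{\theta'})\le(1-\kappa)D(P_\theta\|P_{\theta'})$ for some $\kappa\in(0,1)$.

Let $f\ne e$, and let $W$ be a function of the variables $Y_g$ with $g\ne e,f$. By (F2), the last inequality yields $I(Y_e;\xi_f\mid W)\le(1-\kappa)I(Y_e;Y_f\mid W)$. Equivalently,

$$I(Y_e;W,\xi_f)\le\kappa\,I(Y_e;W)+(1-\kappa)\,I(Y_e;W,Y_f).$$

Apply this successively to $f=e+1,\dots,n$. If $R$ contains each link independently with probability $1-\kappa$, the result is

$$I(Y_e;Y_{<e},\xi_{>e})\le\mathbb E_R\,I(Y_e;Y_{<e},Y_{R\setminus e})=\frac1\kappa\,\mathbb E_R\big[\mathbf 1_{e\notin R}\,I(Y_e;Y_{<e},Y_R)\big].$$

For fixed $R$, list the links of $R$ first and the others in increasing order. By (4.1) for that ordering, the bracketed terms sum over $e$ to at most $\mathcal T(p)$. ■

## 4.3 A bound independent of the number of links

**Proposition 5.** *Every local $\gamma$-effective law with $\varepsilon(p)\le c$ satisfies $\mathcal T(p)\le C\varepsilon(p)^2$. Consequently, for every local $\gamma$-effective law and every $n$,*

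$$2^{-n}\sum_x\|p(\cdot|x)-\bar p(\cdot|x)\|_{TV}\le C\,\varepsilon(p).\tag{4.4}$$

**Proof.** Let $\varepsilon(p)\le\varepsilon$.

*Step 1: the investments are nearly independent given the scenario.* Given $\xi=s$, the distribution of $X$ is proportional to $e^{h}\nu$, where $\nu$ is a product distribution and $|h|\le\varepsilon$. With $\Lambda(t)=\ln\mathbb E_\nu e^{th}$, its relative entropy from $\nu$ is

$$\Lambda'(1)-\Lambda(1)=\int_0^1t\Lambda''(t)\,dt\le\varepsilon^2/2.$$

Replacing $\nu$ by the product of the conditional marginals cannot increase this quantity. By the chain rule,

$$\sum_{e<f}I(X_e;X_f\mid\xi,X_{<e})\le\varepsilon^2/2.\tag{4.5}$$

*Step 2: reduction to pairs.* For $e<f$, let $\mathcal G=(Y_{<e},\xi_e,\xi_f)$ and $\mathcal H=(\xi,X_{<e})$. Given $Y_{<e}$, the marginal law of links $e$ and $f$ is local and $\gamma$-effective. Proposition 3 therefore gives

$$I(Y_e;Y_f\mid Y_{<e})\le C\,\mathbb E\big[\mathrm{Cov}(X_e,X_f\mid\mathcal G)^2\big].$$

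With $B_g=\mathbb E[X_g\mid\mathcal H]$, the law of total covariance reads

$$\mathrm{Cov}(X_e,X_f\mid\mathcal G)=\mathbb E\big[\mathrm{Cov}(X_e,X_f\mid\mathcal H)\mid\mathcal G\big]+\mathrm{Cov}(B_e,B_f\mid\mathcal G).\tag{4.6}$$

By the inequalities of Jensen and Pinsker, the first term has mean square at most $I(X_e;X_f\mid\mathcal H)$.

For the second term, fix the value of $Y_{<e}$ and let primes refer to the conditional law on the links $e,\dots,n$. For $g\ge e$ put $i_{eg}=I'(Y_g;\xi_{-g})$, which is a function of $Y_{<e}$. Each value of $(\xi_e,\xi_f)$ has conditional probability at least $\gamma^2$. So, for $g\in\{e,f\}$,

$$\mathrm{Var}(B_g\mid\mathcal G)\le\gamma^{-2}\,\mathbb E'\big(B_g-\mathbb E'[X_g\mid\xi_g]\big)^2\le\gamma^{-2}I'(X_g;\xi_{-g}\mid\xi_g)\le\gamma^{-2}i_{eg}.$$

By Cauchy–Schwarz, the square of the second term in (4.6) is at most $\gamma^{-4}i_{ee}i_{ef}$. Summing over pairs with (4.1) and (4.5), we obtain

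$$\mathcal T(p)\le C_1\varepsilon^2+C\sum_e\mathbb E\Big[i_{ee}\sum_{f>e}i_{ef}\Big].\tag{4.7}$$

*Step 3: induction.* Put $T=2C_1\varepsilon^2$. We show by induction on $n$ that $\mathcal T(p)\le T$ when $\varepsilon\le c$. The case $n=1$ is trivial. For $n=2$ we have $\mathcal G=\mathcal H$, so the second term of (4.6) vanishes and $\mathcal T(p)\le C_1\varepsilon^2$.

Let $n\ge3$. By (F1), every conditional law on fewer links has total correlation at most $T$. For $e\ge2$, Proposition 4 applied to the conditional law gives $\sum_fi_{ef}\le T/\kappa$. Applied to $p$, it gives

$$\sum_e\mathbb E\,i_{ee}=\sum_eI(Y_e;\xi_{>e}\mid Y_{<e})\le\mathcal T(p)/\kappa.$$

So the terms with $e\ge2$ in the sum in (4.7) total at most $T\,\mathcal T(p)/\kappa^2$.

For $e=1$, Proposition 4 gives $\sum_fi_{1f}\le\mathcal T(p)/\kappa$, and it remains to bound $i_{11}$. Let $P_\theta$ be the distribution of $Y_1$ given $Y_{-1}$, so that $\theta$ is random. For $g=2,3$, the induction hypothesis and (4.3) give

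$$\mathbb E\,\big|\theta-\mathbb E[\theta\mid Y_g]\big|^2\le I(Y_1;Y_{-1}\mid Y_g)\le T.$$

Hence $\mathbb E[\theta\mid Y_2]$ and $\mathbb E[\theta\mid Y_3]$ differ by at most $4T$ in mean square. Every value of $(Y_2,Y_3)$ has probability at least $\gamma^2/4$, so they differ by at most $C\sqrt T$ at every value. Fixing the value of $Y_3$ shows that $\mathbb E[\theta\mid Y_2]$ is within $C\sqrt T$ of a constant. Therefore $\mathbb E|\theta-\mathbb E\theta|^2\le CT$, and (4.3) gives

$$i_{11}\le I(Y_1;Y_{-1})\le CT.$$

Inequality (4.7) now becomes

$$\mathcal T(p)\le C_1\varepsilon^2+C_2T\,\mathcal T(p).$$

Choose $c$ so that $\varepsilon\le c$ implies $C_2T\le1/2$. Then $\mathcal T(p)\le T$, which completes the induction.

Inequality (4.4) follows from Pinsker's and Jensen's inequalities when $\varepsilon(p)\le c$. Otherwise it holds with $C=1/c$. ■

The order is optimal. Take two links with survival probabilities $(1/3,2/3)$ and a small covariance $t>0$ under every plan. This law is local and $1/4$-effective, it has $\varepsilon(p)=O(t)$, and the left side of (4.4) equals $2t$.

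# 5 APPROXIMATE LINEARIZATION: WORST-CASE ERROR

Rare scenarios may carry large costs, and the optimal plan need not be a typical one. We therefore turn to $\delta(p)$. A function of $y=(y_1,\dots,y_n)$ is *additive* if it has the form $\sum_eL_e(y_e)$. All distances in this chapter are in the maximum norm.

## 5.1 A linear version

The last step of the next proof sums second differences over geometric scales, as in Zygmund (1945) [13].

**Proposition 6.** *Let $\bar p$ be an independent $\gamma$-effective law, and let $w(s,x)$ be a function such that $w\bar p$ satisfies (2.1). If each $w(s,\cdot)$ is within $\eta$ of an affine function, then $w$ is within $C\eta\ln(2n)$ of an additive function.*

**Proof.** For distributions $m_1,\dots,m_n$ on $\{0,1\}^2$, put $w(m)=\sum_yw(y)\prod_em_e(y_e)$. Define

$$\tau_e(b,j)=(2j-1)\,q_e^j[b].$$

Condition (2.1) says that $\sum_{y_e}w(y)\tau_e(y_e)=0$. So adding a multiple of $\tau_e$ to $m_e$ does not change $w(m)$. The vector $\tau_e$ has total mass zero, entries of modulus at most one, and mass $q_e^1-q_e^0\ge\gamma$ on $\{b=1\}$.

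*Claim.* If all entries of $m^0$ are at least $t/4$, then $w$ is within $\eta$ of an affine function of $m$ on the box $\|m-m^0\|_\infty\le\gamma t/12$.

For $m$ in the box, choose $\lambda_e$ so that $\tilde m_e=m_e-\lambda_e\tau_e$ has the same state marginal as $m_e^0$. Then $|\lambda_e|\le t/6$, so $\tilde m_e$ is a probability distribution. It depends affinely on $m_e$, and $w(m)=w(\tilde m)$.

Let $a(s)+\sum_e\beta_e(s)x_e$ be the affine approximation of $w(s,\cdot)$. Its expectation under $\tilde m$ is

$$\mathbb E\,a(\xi)+\sum_e\sum_{b}\mathbb E[\beta_e(\xi)\mid\xi_e=b]\;\tilde m_e(b,1).$$

The distribution of $\xi$ here is determined by $m^0$. The expression is thus affine in $m$, which proves the claim.

Apply the claim at the uniform distributions, with $t=1$. The resulting affine function is the expectation of an additive function $L$. Put $v=w-L$, and let $|v|$ attain its maximum $G$ at $y$.

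Let $m_e(t)$ mix the point mass at $y_e$, with weight $1-t$, and the uniform distribution, with weight $t$. Set $\rho=1-\gamma/24$ and $v_j=v(m(\rho^j))$. Then $|v_0|,|v_1|\le\eta$. By the claim at $m(\rho^j)$, the function $t\mapsto v(m(t))$ is within $\eta$ of an affine function on $[\rho^{j+2},\rho^j]$. Hence

$$\big|(v_{j+2}-v_{j+1})-\rho\,(v_{j+1}-v_j)\big|\le4\eta,$$

and induction gives $|v_{j+1}-v_j|\le96\eta/\gamma$ for all $j$.

For $J=\lceil(24/\gamma)\ln(4n)\rceil$ we have $\rho^J\le1/(4n)$, so the product distribution $m(\rho^J)$ gives $y$ probability at least $3/4$. Thus $G/2\le|v_J|\le\eta+96J\eta/\gamma$. ■

## 5.2 The bound for all scenarios and plans

**Proposition 7.** *If $p$ is a local $\gamma$-effective law on $n\ge2$ links and $\varepsilon(p)\le c/\ln^2n$, then*

$$\delta(p)\le C\,\varepsilon(p)\ln n.\tag{5.1}$$

**Proof.** Let $a(p)$ be the distance from $\ln p$ to the additive functions. If $\prod_e\phi_e(y_e)$ is within a factor $e^{a}$ of $p$, its sum over $s$ is within that factor of one for every $x$. Normalizing each $\phi_e(\cdot,x_e)$ therefore shows that $\delta(p)\le2a(p)$.

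Put $\varepsilon=\varepsilon(p)$, $\lambda=\ln(2n)$ and $H=A\varepsilon\lambda$, where $A=A(\gamma)$ is chosen below. We show by induction on $k\le n$ that $a(p')\le H$ for every local $\gamma$-effective law $p'$ on $k$ links with $\varepsilon(p')\le\varepsilon$.

The case $k=1$ is trivial. For $k=2$, the logarithms of the two products in $d(s)$ differ by at most $4\varepsilon$, so $|d(s)|\le4\varepsilon$. Since all probabilities are at least $\gamma^2$, Proposition 3 gives $a(p')\le C_3\varepsilon$.

*A rough bound for $k\ge3$.* Let $f=\ln p'$. By (F1) and induction, fixing any one coordinate leaves $f$ within $H$ of an additive function. Fix a symbol $o\in\{0,1\}^2$ and put $g(y)=f(y)-f(o,y_{-1})$.

The function $g$ varies by at most $4H$ when $(y_1,y_2)$ is fixed, and also when $(y_1,y_3)$ is fixed. Passing through $(y_1,y_2,o,\dots,o)$ gives

$$|g(y)-g(y_1,o,\dots,o)|\le8H.$$

Hence $a(p')\le9H$. There is thus an independent law $\bar p$ such that $h=\ln(p'/\bar p)$ satisfies $|h|\le\Delta:=18H$.

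*Improving the bound.* If $c$ is small enough in terms of $A$ and $\gamma$, then $\Delta\le1$. Moreover $\bar p$ is then $\gamma/2$-effective, because its conditional probabilities are within a factor $e^{2\Delta}$ of those of $p'$.

Let $w=e^h$, so that $w\bar p=p'$ satisfies (2.1). We have $|w-1-h|\le\Delta^2$, and each $h(s,\cdot)$ is within $\varepsilon$ of an affine function. Proposition 6 applies with $\eta=\varepsilon+\Delta^2$. Returning from $w$ to $h$ gives

$$a(p')\le C_4\lambda(\varepsilon+\Delta^2).$$

Take $A=\max(C_3,2C_4)$. Then take $c$ small enough that $\Delta^2=324A^2\varepsilon^2\lambda^2\le\varepsilon$. This gives $a(p')\le H$. ■

Under these hypotheses and with nonnegative costs, an optimal plan for the independent law in (2.4) is within a factor $e^{2C\varepsilon(p)\ln n}$ of optimal for (1.1). The same independent law serves for every cost vector and every set of constraints.

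## 5.3 The logarithm is necessary

**Proposition 8.** *For $n\ge256$ and $0<\varepsilon\le1/(2\log_2n)$, there is a $1/4$-effective common-shock law with $\varepsilon(p)\le\varepsilon$ and $\delta(p)\ge(\varepsilon\log_2n)/7$.*

**Proof.** Let $\bar p$ have survival probabilities $(q^0,q^1)=(1/4,1/2)$ on every link. Put $J=\lfloor\log_2n\rfloor-1$ and $t_j=2^{-j}$, and define

$$h(s,x)=\sum_{j=2}^J\ \prod_{e:\,s_e=0}\Big(1-\frac{t_j}{1-q^{x_e}}\Big),\qquad p=\frac{(1+2\varepsilon h)\,\bar p}{Z}.$$

The $j$-th product times $\bar p$ equals $(1-t_j)^n$ times the independent law with survival probabilities $(q^0,q^1)/(1-t_j)$. That law is $1/4$-effective. So the normalizing constant $Z$ does not depend on $x$, and $p$ is a $1/4$-effective common-shock law.

If $k$ links fail, the $j$-th product lies between $(1-t_{j-1})^k$ and $(1-t_j)^k$. These bounds telescope, so $h(s,\cdot)$ varies by at most one. Hence $\ln(1+2\varepsilon h)$ varies by at most $2\varepsilon$ in $x$, and $\varepsilon(p)\le\varepsilon$.

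Split the links into two groups of at least $2^J$ links each, and fix a plan. Consider the four scenarios in which each group entirely survives or entirely fails. When all links survive, $h=J-1$. In the other three scenarios, $0\le h\le\sum_{i\ge0}e^{-2^i}<0.53$.

The alternating sum of the four log-probabilities is zero for every positive independent law. Therefore

$$4\delta(p)\ge\ln\big(1+2\varepsilon(J-1)\big)-2.12\,\varepsilon\ge2\varepsilon\big(0.69(J-1)-1.06\big)\ge0.58\,\varepsilon\log_2n.$$

Here we used $2\varepsilon(J-1)\le1$, $J\ge\log_2n-2$ and $\log_2n\ge8$. ■

# 6 CONCLUSIONS

With local reinforcement of two-state links, the convexification of [3] is exact for only one kind of correlation: a common shock that can be read off from the states of links on which, under that shock, reinforcement has no effect. When reinforcement is uniformly effective, a small tolerance adds little. A law that can be linearized accurately on all scenarios is already close to an independent one.

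## 6.1 Future work and extensions

a) Proposition 5 averages over plans. Proposition 7 covers every plan but requires $\varepsilon(p)\le c/\ln^2n$. We have not proved that either restriction can be removed.

b) The dependence of the constants on $\gamma$ has not been optimized.

c) It remains to classify the local laws in which each scenario probability is a sum of $K\ge2$ exponentials, and those with more than two damage states per link.

# ANNEX A: Role of the hypotheses

**Locality.** Consider a Bayesian network with positive tables, in which $x_e$ changes only the conditional table of link $e$. Each scenario probability has one factor per investment, so the law is log-affine. Here a reinforcement also affects the links downstream. For such cascading failures the remark in [3] is correct.

**One exponential per configuration.** A mixture of $K$ positive independent laws can be handled by including the shock in the scenario. This multiplies the number of exponentials by $K$. Our results concern the formulation with one exponential per network configuration.

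**Relative error on all scenarios.** Mix, with equal weights, the independent laws with survival probabilities $(1/8,1/4)$ and $(3/4,7/8)$. Keep only the first term in scenarios where at most half of the links survive, and only the second term elsewhere. Each scenario then has a single exponential, and Hoeffding's inequality bounds the discarded mass by $e^{-n/8}$ under every plan.

The mixture is local and $1/8$-effective. As in Proposition 2, its distance from every independent law is at least $1/2-o(1)$. So the error (2.3) cannot be replaced by an error in total variation in Proposition 5.

# REFERENCES

[1] Bazotte, M., Carvalho, M., Vidal, T. (2025) Solving two-stage programs with endogenous uncertainty via random variable transformation. INFORMS Journal on Computing, doi:10.1287/ijoc.2024.0847.

[2] Benjamini, I., Schramm, O., Wilson, D.B. (2005) Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. Proceedings of the 37th ACM Symposium on Theory of Computing, pp. 244–250.

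[3] Flach, B.C., Poggi de Aragão, M.V.S. (2010) On a class of stochastic programs with endogenous uncertainty: theory, algorithm and application. Monografias em Ciência da Computação 05/10, PUC-Rio.

[4] Haus, U.-U., Michini, C., Laumanns, M. (2017) Scenario aggregation using binary decision diagrams for stochastic programs with endogenous uncertainty. arXiv:1701.04055.

[5] Laumanns, M., Prestwich, S., Kawas, B. (2014) Distribution shaping and scenario bundling for stochastic programs with endogenous uncertainty. Stochastic Programming E-Print Series.

[6] Li, X., Ouyang, Y., Peng, F. (2013) A supporting station model for reliable infrastructure location design under interdependent disruptions. Transportation Research Part E 60, pp. 80–93.

[7] O'Hanley, J.R., Scaparra, M.P., García, S. (2013) Probability chains: a general linearization technique for modeling reliability in facility location and related problems. European Journal of Operational Research 230, pp. 63–75.

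[8] Pantuso, G., Hewitt, M. (2025) The L-shaped method for stochastic programs with decision-dependent uncertainty. arXiv:2506.12753.

[9] Peeta, S., Salman, F.S., Gunnec, D., Viswanath, K. (2010) Pre-disaster investment decisions for strengthening a highway network. Computers & Operations Research 37, pp. 1708–1719.

[10] Polyanskiy, Y., Wu, Y. (2017) Strong data-processing inequalities for channels and Bayesian networks. Convexity and Concentration, Springer, pp. 211–249.

[11] Popescu, S., Rohrlich, D. (1994) Quantum nonlocality as an axiom. Foundations of Physics 24, pp. 379–385.

[12] Samorodnitsky, A. (2016) On the entropy of a noisy function. IEEE Transactions on Information Theory 62, pp. 5446–5464.

[13] Zygmund, A. (1945) Smooth functions. Duke Mathematical Journal 12, pp. 47–76.
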